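# Multi-grade deep learning provably overcomes spectral bias for oscillatory Fredholm integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Xu observed numerically that multi-grade deep learning (MGDL) solves oscillatory Fredholm integral equations more accurately than standard, single-grade training, and attributed the difference to spectral bias. We prove an exponential separation between the two models for wide sine networks trained by gradient descent. For any prescribed order $p$, MGDL on $N$ nodes attains the $L^2$ error $O((\kappa/N)^p)$ at wavenumber $\kappa$ after $O(\log N)$ gradient steps. It uses polynomial width and a bounded number of layers per grade. We then exhibit oscillatory solutions that MGDL computes in $O(\log\kappa)$ steps, whereas a sufficiently wide single-grade network of any depth, trained stably on the same data, needs a number of steps that grows like a power of $\kappa$. This power can be made arbitrarily large.

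**Keywords:** oscillatory Fredholm integral equation, multi-grade deep learning, spectral bias, gradient descent

## 1 Introduction

This paper explains why training a deep neural network (DNN) grade by grade can solve an oscillatory integral equation much faster than training it end to end. The solution oscillates at the wavenumber $\kappa$ of the kernel [1], while gradient training learns high frequencies slowly [2, 3]. Jiang and Xu [4] approached this conflict through the MGDL model of [5], in which new layers are stacked on frozen ones and fitted to the current residual. In their experiments MGDL was more accurate than all three single-grade networks, and the deepest of the three was not the best. Related observations appear in [6, 7, 8].

The available theory does not account for these results. The estimates in [4, 9] bound the error by the training loss, which is left unestimated. The loss of exact grade-wise minimizers is nonincreasing [7, 9], and bounded gradient iterates with small steps have stationary cluster points [10]. Multi-grade networks with vanishing error are constructed in [11, 12], but it is not shown that training finds them. To our knowledge, there is neither a convergence rate for gradient-trained MGDL on this equation nor a proof that single-grade training cannot do as well.

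We provide both, for the sine activation and the He weight initialization [13] used in [4].

- **MGDL converges at the optimal order** (Theorem 6.2). After $O(\log N)$ gradient steps, its $L^2$ error is at most a constant times $N^{-p}\|y\|_{H^p}$ plus the quadrature error. No training loss appears in the bound, and nothing is assumed about the iterates.
- **Depth does not remove the single-grade spectral bias** (Theorem 5.1). On $O(\kappa)$ nodes, resolving the oscillation in the solutions $1\pm\kappa^{-1}e^{i\kappa s}$ takes a power of $\kappa$ steps at every depth.
- **Single-grade training has an order barrier** (Theorem 5.2). After $T$ steps its error is at least $c\kappa^4N^{-6}T^{-1}$ for one of the solutions $s$, $se^{i\kappa s}$, $se^{-i\kappa s}$.

Theorem 7.1 combines these results into the separation. The mechanism is as follows. A wide single-grade network trains with one kernel. That kernel must be rough to learn the oscillation quickly, and smooth to represent the rest of the solution accurately between the nodes. MGDL runs through increasingly rough kernels and applies each only to the residual left by the smoother ones.

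Several ingredients have precedents. The reduction of wide networks to kernel iterations goes back to [14]; see [15] for approximation rates obtained in this way. The growth of bandwidth with depth is known from [16] and, for sine networks, from [17], where its conflict with aliasing is also discussed. The kernel recursion for sine networks appears in [18], and its branching-process interpretation is an idea of [19]. Our grade-by-grade estimate is modeled on Wendland's analysis of multiscale kernel interpolation [20]. The lower bounds start from the observation that $T$ steps produce coefficients of size $O(T)$, used in [21] for a fixed smooth kernel. Boundary obstructions to high order are known for surface splines [22].

All our results concern the wide regime, in which the hidden weights are trained but move little. We make no claim about Adam or about narrow networks.

Section 2 describes the equation and its discretization, and section 3 the learning models. Section 4 reduces their training to kernel iterations. The single-grade and multi-grade models are analyzed in sections 5 and 6 and compared in section 7. Section 8 contains concluding remarks.

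## 2 The Oscillatory Integral Equation and Its Discretization

In this section we fix the notation and present two stable discretizations.

Let $I:=[-1,1]$, $K\in C^1(I^2)$ and $\kappa\ge1$. The equation is
$$
y-\mathcal Ky=f,\qquad (\mathcal Ky)(s):=\int_IK(s,s')e^{i\kappa|s-s'|}y(s')\,ds'. \tag{2.1}
$$
We write $\|\cdot\|_2$ and $\|\cdot\|_{H^p}$ for the norms of $L^2(I)$ and $H^p(I)$, and $\hat w(\xi):=\int w(u)e^{-i\xi u}du$. As in [1, 4], the solutions of interest have the form
$$
y=u_1+u_2e^{i\kappa s}+u_3e^{-i\kappa s}, \tag{2.2}
$$
with $\|u_j\|_{H^p}$ bounded independently of $\kappa$. They satisfy $\|y\|_{H^p}\le C\kappa^p$.

Let $h:=2/(N-1)$ and $x_k:=-1+(k-1)h$ for $1\le k\le N$. The vector of nodal values of a function $v$ is denoted by $\mathbf v$. We use the inner product $\langle\mathbf v,\mathbf w\rangle_N:=N^{-1}\sum_kv_k\bar w_k$ and its norm $\|\cdot\|_N$.

A discretization of $\mathcal I-\mathcal K$ is an $N\times N$ matrix $\mathbf M$. We call it *$\Lambda$-stable* if $\|\mathbf M\|\le\Lambda$ and $\|\mathbf M^{-1}\|\le\Lambda$. Its *quadrature error* is
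$$\tau:=\|\mathbf f-\mathbf M\mathbf y\|_N .$$

For $2\le r\le N$, define $\Pi_r\mathbf v$ on each cell $[x_k,x_{k+1}]$ by polynomial interpolation at $r$ consecutive nodes that include $x_k$ and $x_{k+1}$. Scaling and the Bramble–Hilbert lemma give, with constants depending only on $r$,
$$
c\|\mathbf v\|_N\le\|\Pi_r\mathbf v\|_2\le C\|\mathbf v\|_N,\qquad \|v-\Pi_r\mathbf v\|_2\le CN^{-k}\|v^{(k)}\|_2\quad(1\le k\le r). \tag{2.3}
$$
In particular,
$$
\|\mathbf v\|_N\le C\big(\|v\|_2+N^{-1}\|v'\|_2\big). \tag{2.4}
$$

Part (a) of the next lemma concerns the quadrature of [4], and part (b) concerns product integration.

**Lemma 2.1.**

*(a) Let $K\equiv\lambda$ with $|\lambda|<1/2$, and let $\mathbf M$ come from the composite trapezoidal rule. For $N\ge N_0(\lambda)$, it is $\Lambda$-stable with $\Lambda$ depending only on $\lambda$. If $\kappa h\le1$ and $y=1\pm\kappa^{-1}e^{i\kappa s}$, then $\tau\le C/N$.*

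*(b) Suppose that $\|(\mathcal I-\mathcal K)^{-1}\|\le\Lambda_0$ on $L^2(I)$, which holds uniformly in $\kappa$ if $\|K\|_\infty<1/2$. Let $p\ge2$ and $(\mathbf M\mathbf v)_k:=v_k-(\mathcal K\Pi_p\mathbf v)(x_k)$. There are $\gamma_0,\Lambda,C$, depending only on $p,\Lambda_0,K$, such that for $N\ge\gamma_0\kappa$ the matrix $\mathbf M$ is $\Lambda$-stable and $\tau\le CN^{-p}\|y\|_{H^p}$.*

*Proof.* (a) The entries of $\mathbf I-\mathbf M$ have modulus at most $|\lambda|h$. Hence $\|\mathbf I-\mathbf M\|\le2|\lambda|N/(N-1)$, which gives stability.

The term $\kappa^{-1}e^{i\kappa s}$ produces an integrand with bounded Lipschitz constant, and hence an error $O(h)$. Between any two nodes, the trapezoidal sum of $e^{\pm i\kappa s'}$ equals its integral times $(\kappa h/2)\cot(\kappa h/2)$, and this integral has modulus at most $2/\kappa$. The term $1$ therefore produces an error $O(\kappa h^2)=O(h)$.

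(b) We have $\|\mathcal Kv\|_\infty\le C\|v\|_2$ and $\|(\mathcal Kv)'\|_2\le C\kappa\|v\|_2$. The first bound and (2.3) give the estimates of $\|\mathbf M\|$ and $\tau$. The second gives
$$\|\Pi_p\mathbf M\mathbf v-(\mathcal I-\mathcal K)\Pi_p\mathbf v\|_2\le C(\kappa/N)\|\Pi_p\mathbf v\|_2 .$$
For large $\gamma_0$ we obtain $\|\Pi_p\mathbf M\mathbf v\|_2\ge\|\Pi_p\mathbf v\|_2/(2\Lambda_0)$, and (2.3) bounds $\mathbf M^{-1}$. ∎

From now on $\mathbf M$ is any $\Lambda$-stable matrix.

## 3 DNN Learning Models

We now specify the networks, their training, and the kernel iteration with which the training will be compared.

The hidden layers have width $m$ and are given by
$$g_0(s):=s,\qquad g_j(s):=\sin\big(W_jg_{j-1}(s)+b_j\big),\quad j\ge1 .$$
Initially the entries of $W_1$ are $N(0,2)$, those of $W_j$ for $j\ge2$ are $N(0,2/m)$, and those of $b_1$ are uniform on $[0,2\pi]$, all independently. The other biases start at zero.

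Let $q$ be the positive root of $q=1-e^{-2q}$. Evaluating both sides at $0.795$ and $0.8$ shows that $0.795<q<0.8$. We set
$$\rho:=\sqrt{2-q}\approx1.097 .$$

The *multi-grade model* has $n$ hidden layers per grade. Put $Y_0:=0$ and $B_l:=\rho^{nl}$. In grade $l$, the first $n(l-1)$ layers are frozen, and $\theta$ denotes the weights and biases of the next $n$ layers. The output of the grade is
$$v(s):=a^T\varphi^\theta(s),\qquad \varphi^\theta:=(g_{nl},1),\quad a\in\mathbb C^{m+1},$$
where $a$ represents two real output rows and starts at zero. We perform $T$ steps of gradient descent in all the parameters $(\theta,a)$ on the loss
$$\tfrac12\|\mathbf e_{l-1}-\mathbf M\mathbf v\|_N^2,\qquad \mathbf e_{l-1}:=\mathbf f-\mathbf M\mathbf Y_{l-1},$$
with learning rates $2\eta_tB_l/m$, $0\le t<T$. The resulting output is $v_l$, and we put $Y_l:=Y_{l-1}+v_l$ and $E_l:=\|\mathbf e_l\|_N$.

The *single-grade model* is the case of one grade, with $n$, $T$ and $\eta_t$ chosen freely.

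Next let $\Theta(u)=\int e^{i\xi u}d\nu(\xi)$, where $\nu$ is a finite nonzero positive measure. For $\mathbf c\in\mathbb C^N$ define
$$(\Theta\star\mathbf c)(s):=\frac1N\sum_kc_k\Theta(s-x_k),\qquad \hat{\mathbf c}(\xi):=\frac1N\sum_kc_ke^{-i\xi x_k},$$
and let $\boldsymbol\Theta\mathbf c$ be the vector of nodal values of $\Theta\star\mathbf c$. Then
$$
(\Theta\star\mathbf c)(s)=\int e^{i\xi s}\hat{\mathbf c}\,d\nu,\qquad \langle\boldsymbol\Theta\mathbf c,\mathbf c\rangle_N=\int|\hat{\mathbf c}|^2d\nu. \tag{3.1}
$$

The *kernel iteration* with data $\mathbf e$ is
$$
\mathbf c_0:=0,\qquad \tilde{\mathbf d}_t:=\mathbf e-\mathbf M\boldsymbol\Theta\mathbf c_t,\qquad \mathbf c_{t+1}:=\mathbf c_t+\eta_t\mathbf M^*\tilde{\mathbf d}_t, \tag{3.2}
$$
and its output is $\Theta\star\mathbf c_T$. With $\mathbf H:=\mathbf M\boldsymbol\Theta\mathbf M^*$ we have $\tilde{\mathbf d}_{t+1}=(\mathbf I-\eta_t\mathbf H)\tilde{\mathbf d}_t$. We call the steps *admissible* if they satisfy the usual stability condition $0\le\eta_t\le2/\|\mathbf H\|$. In that case $\|\tilde{\mathbf d}_t\|_N\le\|\mathbf e\|_N$. Since $\|\mathbf H\|\ge\Lambda^{-2}\|\boldsymbol\Theta\|$, it follows that
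$$
\|\mathbf c_T\|_N\le\Lambda\sum_t\eta_t\|\mathbf e\|_N\le\frac{2\Lambda^3T}{\|\boldsymbol\Theta\|}\|\mathbf e\|_N. \tag{3.3}
$$

## 4 Kernels of Wide Sine Networks

This section shows that layer $j$ acts as a smoothing kernel of bandwidth $\rho^j$, and that this remains true at finite width and during training. The constants in Lemmas 4.1–4.4 are absolute unless indicated otherwise.

The layers are entire functions of $s$. Their Gram kernels are
$$Q_j(s,s'):=\tfrac2m\,g_j(s)^Tg_j(s'),\qquad s,s'\in\mathbb C .$$
By the formula for the Gaussian characteristic function, the mean of $Q_j$ over a freshly initialized layer $j\ge2$ is $\Psi Q_{j-1}$, where
$$(\Psi Q)(s,s'):=2e^{-(Q(s,s)+Q(s',s'))/2}\sinh Q(s,s').$$
The mean of $Q_1$ is $e^{-(s-s')^2}$, which we denote by $\Psi Q_0$. Iterating $\Psi$ gives the kernels $q_j\Phi_j(s-s')$, where
$$
q_1=1,\quad q_{j+1}=1-e^{-2q_j},\quad \Phi_1(u)=e^{-u^2},\quad \Phi_{j+1}=F_j\circ\Phi_j,\quad F_j(x):=\frac{\sinh(q_jx)}{\sinh q_j}.
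$$

The numbers $q_j$ decrease to $q$ geometrically. Hence $F_j'(1)=q_j\coth q_j$ decreases geometrically to $q\coth q=\rho^2$, and
$$
P_j:=\prod_{k<j}F_k'(1)\quad\text{satisfies}\quad \rho^{2j-2}\le P_j\le C\rho^{2j}. \tag{4.1}
$$

**Lemma 4.1.** *There is $\sigma\in(0,1/2]$ with the following property. Suppose that nonnegative numbers $z_j,\delta_j$ satisfy*
$$z_1\le\delta_1,\qquad z_j\le F_{j-1}(1+z_{j-1})-1+\delta_jP_j\quad(2\le j\le J),$$
*and that $\delta:=\sum_{j\le J}\delta_j\le12\sigma^2\rho^{-2J}$. Then $z_J\le1/2$.*

*Proof.* For $z\ge0$ we have
$$F_j(1+z)-1\le(e^{q_jz}-1)\coth q_j\le F_j'(1)\,ze^z .$$
Consequently $z_j/P_j\le\delta\exp(z_1+\dots+z_{j-1})$. By (4.1) we can choose $\sigma$ so that $e\delta\sum_{j\le J}P_j\le1/2$. Induction then gives $z_j\le e\delta P_j\le1/2$ for all $j\le J$. ∎

We normalize the kernels by setting $G_j:=\rho^jq_j\Phi_j$.

**Lemma 4.2.** *Let $J\ge1$ and $B:=\rho^J$.*

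*(a) There is a positive random variable $X$ with $\Phi_J(u)=\mathbb E\,e^{-XB^2u^2}$. For real $u$, $1-\Phi_J(u)\ge c\min(1,B^2u^2)$.*

*(b) We have $\hat G_J\ge c$ on $[-B,B]$, and $0\le\hat G_J(\xi)\le C_k(1+|\xi|/B)^{-2k}$ for each integer $k\ge0$.*

*(c) If $B\le N$, then $\|\mathbf G_J\|\le C_0$ and $\|G_J\star\mathbf c\|_{H^k}\le C_kB^k\|\mathbf c\|_N$.*

*Proof.* (a) Each $F_j$ is the generating function of a probability law on the positive integers, and so is any composition of them. Thus $\Phi_J(u)=\mathbb E\,e^{-Zu^2}$ with $Z\ge1$ and $\mathbb EZ=P_J$. Put $X:=Z/B^2$, so that $\mathbb EX\ge\rho^{-2}$.

Apply Lemma 4.1 to $z_j:=\Phi_j(2i\sigma/B)-1$, with $\delta_1=8\sigma^2/B^2$ and all other $\delta_j=0$. This gives $\mathbb E\,e^{4\sigma^2X}\le3/2$. The Paley–Zygmund and Markov inequalities now yield
$$\mathbb P(c\le X\le C)\ge c, \tag{4.2}$$
which implies the lower bound in (a).

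(b) We first show that $\int_{\mathbb R}G_J\le C$. Let $F(x):=\sinh(qx)/\sinh q$ and $\beta:=F'(0)=2e^{-q}$. The argument rests on the inequality
$$
(\beta\rho)^2=4(1-q)(2-q)<4(0.205)(1.205)<1. \tag{4.3}
$$
Since $z\coth z$ increases for $z>0$, we have $F_j\le F$ on $[0,1]$. By convexity, the iterates of $F$ tend to zero geometrically, uniformly on $[0,1-c]$. Since $F(x)\le\beta xe^{x^2}$, the $k$-th iterate is at most $C\beta^kx$ on that interval. Part (a) gives $\Phi_j(u)\le1-c$ for $|u|\ge\rho^{-j}$, and therefore
$$\Phi_J(u)\le C\beta^{J-j}\Phi_j(u),\qquad |u|\ge\rho^{-j},\quad 1\le j\le J .$$
Splitting the integral at the points $\pm\rho^{-j}$, and using $\Phi_1(u)=e^{-u^2}$ on the unbounded part, we obtain from (4.3)
$$\int_{\mathbb R}\Phi_J\le2\rho^{-J}+C\sum_{j=1}^J\beta^{J-j}\rho^{-j}\le C\rho^{-J}.$$
This proves the upper bound for $k=0$. The remaining claims follow from
$$\hat G_J(\xi)=q_J\,\mathbb E\Big[\sqrt{\pi/X}\,e^{-\xi^2/(4B^2X)}\Big].$$
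Indeed, (4.2) gives the lower bound, and $(|\xi|/B)^{2k}\hat G_J(\xi)\le C_k\mathbb EX^{k-1/2}\le C_k$ for $k\ge1$.

(c) The function $G_J$ is even and decreasing in $|u|$. Each row sum of $\mathbf G_J$ is therefore at most $G_J(0)/N+(Nh)^{-1}\int G_J\le C_0$. By (b) and (3.1),
$$\|G_J\star\mathbf c\|_{H^k}^2\le C_kB^{2k}\int\hat G_J|\hat{\mathbf c}|^2d\xi\le C_kB^{2k}\|\mathbf c\|_N^2 .\qquad∎$$

We turn to finite width. For real $x\ge0$ let
$$S_x:=\{s\in\mathbb C:\operatorname{dist}(s,I)\le\sigma\rho^{-x}\}.$$
We say that layers $g_1,\dots,g_J$, with any real parameters, form an *$\varepsilon$-chain* if
$$|Q_j-\Psi Q_{j-1}|\le\varepsilon\quad\text{on }S_{j-1/2}^2,\qquad 1\le j\le J .$$
Although the layers expand small distances exponentially, the errors in a chain accumulate only linearly.

**Lemma 4.3.** *There is $\varepsilon_0>0$ such that every $\varepsilon$-chain with $J\varepsilon\le\varepsilon_0$ satisfies*
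$$|g_J(s)|^2\le m\quad\text{on }S_J,\qquad |Q_J(s,s')-q_J\Phi_J(s-s')|\le CJ\varepsilon\quad\text{on }I^2 .$$

*Proof.* By induction on $J$ we may assume that $|Q_j|\le2$ on $S_j^2$ for $j<J$. On the diagonal, $\Psi$ acts as $z\mapsto1-e^{-2z}$, whose derivative has modulus at most $1/2$ for $\operatorname{Re}z\ge0.7$. Hence $|Q_j(s,s)-q_j|\le2\varepsilon$ on $S_{j-1/2}$. Define
$$\Gamma_j(s,s'):=1-\frac{(g_j(s)-g_j(s'))^T(g_j(s)-g_j(s'))}{mq_j}.$$
Then $|q_j\Gamma_j-Q_j|\le2\varepsilon$ on $S_{j-1/2}^2$. It follows that the defects
$$\Delta_1:=\Gamma_1-\Phi_1(s-s'),\qquad \Delta_j:=\Gamma_j-F_{j-1}(\Gamma_{j-1})\quad(j\ge2)$$
are bounded by $C\varepsilon$ on $S_{j-1/2}^2$. They are entire, symmetric and zero on the diagonal, so they vanish there to second order. Cauchy's estimate and Taylor's formula give
$$
|\Delta_j(s,s')|\le C\varepsilon\min\big(1,\rho^{2j}|s-s'|^2\big)\quad\text{on }S_j^2. \tag{4.4}
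$$

Let $s\in S_J$ and $u:=|s-\bar s|\le2\sigma\rho^{-J}$. The numbers
$$z_j:=\Gamma_j(s,\bar s)-1=4|\operatorname{Im}g_j(s)|^2/(mq_j)$$
are nonnegative. By (4.1) and (4.4), they satisfy the hypotheses of Lemma 4.1 with $\delta\le(2+CJ\varepsilon)u^2\le3u^2$. Thus
$$\tfrac2m|g_J(s)|^2=Q_J(s,\bar s)\le\tfrac32+2\varepsilon\le2 .$$

Now let $s\ne s'$ lie in $I$, and put $\omega_j:=|\Gamma_j-\Phi_j|/(1-\Phi_j)$, with $\Phi_j$ evaluated at $s-s'$. By (4.4) and Lemma 4.2(a), $|\Delta_j|\le C\varepsilon(1-\Phi_j)$. For $0\le x<1$ and $|x'|\le1$, termwise comparison of the power series gives
$$|F_j(x')-F_j(x)|\le\frac{1-F_j(x)}{1-x}\,|x'-x| .$$
We always have $\Gamma_j\le1$, and $\Gamma_j\ge-1$ as long as $\omega_j\le1$. Hence $\omega_1\le C\varepsilon$ and $\omega_{j+1}\le\omega_j+C\varepsilon$. This gives $\omega_J\le CJ\varepsilon$ and proves the second estimate. ∎

**Lemma 4.4.** *Let $m$ be large and $\rho^j\le m$. Fix the layers preceding layer $j$, and suppose that $|g_{j-1}|^2\le m$ on $S_{j-1}$. With probability at least $1-m^{-2}$ over the initialization of layer $j$, we have $\|W_j\|\le4$ if $j\ge2$, and for all $s,s'\in S_{j-1/2}$,*
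$$\|\operatorname{Im}W_jg_{j-1}(s)\|_\infty\le C\sqrt{\log m},\qquad |(Q_j-\Psi Q_{j-1})(s,s')|\le m^{-0.46}.$$

*Proof.* Outside an event of probability $Ce^{-cm}$, we have $\|W_j\|\le4$ if $j\ge2$, and $|W_1|\le2\sqrt m$ if $j=1$.

Take an $m^{-3}$-net of $S_{j-1/2}$ with at most $Cm^6$ points. At each point, the coordinates of $\operatorname{Im}W_jg_{j-1}$ are centered Gaussians of variance at most $2$. This gives the first estimate on the net, with failure probability at most $m^{-3}$. It also shows that $Q_j(s,s')$ is an average of $m$ independent variables whose moments of each order are bounded. Rosenthal's inequality gives
$$\mathbb E|Q_j-\Psi Q_{j-1}|^{600}\le Cm^{-300}.$$
By Markov's inequality and a union bound, the deviation is at most $m^{-0.47}$ at all pairs of net points, with failure probability $O(m^{-6})$.

Cauchy's estimate gives $|g_{j-1}'|\le Cm^{3/2}$ on $S_{j-1/2}$. Passing to the nearest net points therefore changes all the quantities concerned by at most $m^{-3/2+o(1)}$. ∎

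We can now follow the training. In the multi-grade model we always take
$$\eta_t=\eta:=1/(C_0\Lambda^2).$$
By Lemma 4.2(c), $\eta\|\mathbf M\mathbf G_{nl}\mathbf M^*\|\le1$ whenever $B_l\le N$.

**Proposition 4.5.** *Let $B_L\le N$ and $\|\mathbf f\|_N\le\Lambda$, and let $\tilde v_l$ be the output of (3.2) with kernel $G_{nl}$ and data $\mathbf e_{l-1}$. For each integer $r\ge1$ there are $C$ and $m_0$, depending only on $n,T,r,\Lambda$, such that the following holds for $m\ge\max(m_0,N^4)$. With probability at least $1-1/m$, for $1\le l\le L$,*
$$E_l\le2\Lambda,\qquad \|\mathbf v_l-\tilde{\mathbf v}_l\|_N+B_l^{-r}\|v_l-\tilde v_l\|_{H^r}\le Cm^{-1/48}E_{l-1}.$$

*Proof.* Note that $nL\le3\log m$. We show by induction on $l$ that, in addition, the frozen layers form an $m^{-0.45}$-chain. Write $B:=B_l\le m^{1/4}$ and $G:=G_{nl}$.

*Step 1: initialization.* The initial parameters $\theta_0$ of grade $l$ are independent of the earlier grades. We may therefore apply Lemmas 4.3 and 4.4 alternately to the $n$ new layers. The total failure probability over all grades is at most $nLm^{-2}\le1/m$.

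*Step 2: nearby parameters.* Consider the Euclidean ball $|\theta-\theta_0|\le m^{-0.6}$. On $S_{j-1/2}$, replacing $\theta_0$ by $\theta$ changes the argument of the sine in a new layer $j$ by a vector of length at most
$$5|g_{j-1}^\theta-g_{j-1}^{\theta_0}|+2m^{-0.1}.$$
Within distance $1$ of each original argument, the cosine has modulus at most $e^{1+C\sqrt{\log m}}=m^{o(1)}$. Since $n$ is fixed, induction over the new layers gives
$$|g_j^\theta-g_j^{\theta_0}|\le m^{-0.1+o(1)}\le1\quad\text{on }S_{j-1/2}.$$
Thus $Q_j$ and $\Psi Q_{j-1}$ change by at most $m^{-1/2+o(1)}$, and every $\theta$ in the ball extends the $m^{-0.45}$-chain.

By Lemma 4.3, for $\theta,\theta'$ in the ball and $s,s'\in I$,
$$
\Big|\frac{2B}m\varphi^\theta(s)^T\varphi^{\theta'}(s')-G(s-s')\Big|\le\varepsilon_1. \tag{4.5}
$$
Here we may take $\varepsilon_1:=m^{-1/6}$, because the left side is $O(Bm^{-0.45}\log m)$.

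*Step 3: the iterates.* Let $v^{(t)}$ be the output after $t$ steps, and let $\mathbf d_t:=\mathbf e_{l-1}-\mathbf M\mathbf v^{(t)}$. Suppose that $\theta_0,\dots,\theta_t$ lie in the ball. The output weights are
$$
a_t=\frac{2B}m\sum_{t'<t}\frac{\eta_{t'}}N\sum_k(\mathbf M^*\mathbf d_{t'})_k\,\varphi^{\theta_{t'}}(x_k). \tag{4.6}
$$
By (4.5),
$$
v^{(t)}=\sum_{t'<t}\eta_{t'}\,G\star\mathbf M^*\mathbf d_{t'}+\zeta_t,\qquad \sup_I|\zeta_t|\le\varepsilon_1\Lambda\sum_{t'<t}\eta_{t'}\|\mathbf d_{t'}\|_N. \tag{4.7}
$$
Hence $\mathbf d_t=(\mathbf I-\eta_{t-1}\mathbf H)\mathbf d_{t-1}-\mathbf M(\boldsymbol\zeta_t-\boldsymbol\zeta_{t-1})$. Admissibility gives
$$
\|\mathbf d_t-\tilde{\mathbf d}_t\|_N\le2\Lambda t\max_{t'\le t}\sup_I|\zeta_{t'}|. \tag{4.8}
$$
Inductively, $\|\mathbf d_t-\tilde{\mathbf d}_t\|_N\le C\varepsilon_1E_{l-1}$ and $\|\mathbf d_t\|_N\le2E_{l-1}$.

By (4.5), the term with index $t'$ in (4.6) has squared length at most $(2B/m)\eta^2(C_0+\varepsilon_1)\|\mathbf M^*\mathbf d_{t'}\|_N^2$. Therefore
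$$|a_t|\le C\sqrt{B/m}\,E_{l-1}. \tag{4.9}$$
For real $s$, the chain rule gives $|\nabla_\theta v(s)|\le C5^n\sqrt m\,|a_t|$. It follows that
$$|\theta_{t+1}-\theta_t|\le CB^{3/2}/m\le Cm^{-5/8}.$$
For large $m$, all $T$ iterates thus remain in the ball, and the trained layers extend the chain.

*Step 4: the estimates.* By (4.7), (4.8) and Lemma 4.2(c),
$$\|\mathbf v_l-\tilde{\mathbf v}_l\|_N+\|v_l-\tilde v_l\|_2\le Cm^{-1/6}E_{l-1}.$$
Also $E_l\le(1+C\varepsilon_1)E_{l-1}$, so that $E_l\le(1+C\varepsilon_1)^L\Lambda\le2\Lambda$.

By (4.9) and Lemma 4.3, $|v_l|\le C\sqrt B\,E_{l-1}\le Cm^{1/8}E_{l-1}$ on $S_{nl}$. Cauchy's estimate for $v_l$ and Lemma 4.2(c) for $\tilde v_l$ give
$$\|v_l-\tilde v_l\|_{H^{2r}}\le Cm^{1/8}B^{2r}E_{l-1}.$$
The interpolation inequality $\|v\|_{H^r}^2\le C\|v\|_2\|v\|_{H^{2r}}$ completes the proof. ∎

For the single-grade model, the depth and the number of steps must be allowed to grow.

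**Proposition 4.6.** *There is an absolute constant $A\ge28$ with the following property. Let a single-grade network with $n$ hidden layers and width $m\ge(2^nNT\Lambda)^A$ be trained for $T$ steps that are admissible for $G_n$. With probability at least $1-1/m$, for every $\mathbf f$ with $\|\mathbf f\|_N\le\Lambda$, its output differs on $I$ by at most $m^{-1/4}$ from that of (3.2) with kernel $G_n$ and data $\mathbf f$.*

*Proof.* Let $D$ stand for quantities bounded by an absolute power of $2^nNT\Lambda$. Since $\|\mathbf G_n\|\ge G_n(0)/N$, we have $\eta_t\le D$.

By Lemmas 4.3 and 4.4, the initial layers form an $m^{-0.46}$-chain with the stated probability. For real $s\in I$ and $|\theta-\theta_0|\le m^{-0.6}$, we have $|g_n^\theta-g_n^{\theta_0}|\le C5^nm^{-0.1}\le1$ if $A$ is large. Hence (4.5) holds with $\varepsilon_1=m^{-0.4}$.

As long as the iterates remain in the ball, (4.6)–(4.8) and the chain rule give inductively
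$$\|\mathbf d_t-\tilde{\mathbf d}_t\|_N\le Dm^{-0.4},\qquad |a_t|\le Dm^{-1/2},\qquad |\theta_{t+1}-\theta_0|\le D/m .$$
So the iterates never leave the ball. Since $|G_n\star\mathbf c|\le\rho^n\|\mathbf c\|_N$, (4.7) bounds the difference of the outputs by $Dm^{-0.4}\le m^{-1/4}$. ∎

## 5 Analysis of the Single-Grade Learning Model

In this section we prove two lower bounds for the kernel iteration. Their constants depend only on $\Lambda$ and $\|K\|_\infty$, and not on the kernel $\Theta$. By Lemma 4.2(a), both apply to $G_n$ at every depth $n$. They also apply to positive combinations of the $G_j$, which describe the simultaneous training of the output layers of all grades at infinite width.

Fix $\Theta$ and $T\ge1$ admissible steps. For a solution $y$ of (2.1), let $\mathcal Ay=\Theta\star\mathbf c$ be the output of (3.2) with data $\mathbf f$. Both $\mathbf c$ and $\mathcal Ay$ depend linearly on $y$. After rescaling $\Theta$ and the steps, we may assume that $\|\boldsymbol\Theta\|=1$. Then (3.3) gives
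$$\|\mathbf c\|_N\le CT\|y\|_\infty. \tag{5.1}$$

The first theorem shows that a kernel which learns the frequency $\kappa$ quickly also imprints the grid frequency on the smooth part of the solution.

**Theorem 5.1.** *Let $\Theta(u)=\int_{(0,\infty)}e^{-zu^2}d\mu(z)$ with a finite nonzero positive measure $\mu$. Let $\kappa\ge5$ and $2\kappa\le N-1\le\gamma\kappa$. If $\|y-\mathcal Ay\|_2\le1/(2\kappa)$ for both solutions $y=1\pm\kappa^{-1}e^{i\kappa s}$, then*
$$T\ge c\,\kappa^{1/(12\gamma^2)}.$$

*Proof.* We may assume that $T^3\le c_0\kappa$ with a small constant $c_0$. By linearity, the error is at most $1/(2\kappa)$ for the solution $1$, and at most $1/2$ for the solution $e^{i\kappa s}$.

For $0<d\le1$, at least $Nd/4$ nodes lie within distance $d$ of any given node. Thus $\langle\boldsymbol\Theta\mathbf 1,\mathbf 1\rangle_N\le1$ implies that $\int\min(1,z^{-1/2})\,d\mu\le4e$. In particular, with
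$$\hat\Theta(\omega):=\int\sqrt{\pi/z}\,e^{-\omega^2/(4z)}d\mu(z),$$
we have $\hat\Theta(1)\le C$ and $\int_{-2}^2\Theta\le C$.

Let $w:\mathbb R\to\mathbb R$ have Lipschitz constant $\ell$ and vanish outside $I$. The function $u\mapsto e^{-zu^2}(w(x_k+u)-w(x_k))$ has total variation at most $C\ell\min(1,z^{-1/2})$. Integrating by parts in $u$, and then integrating in $z$, we find for $\omega>0$
$$
\Big|\int_I(\Theta\star\mathbf c)\,w\,e^{-i\omega s}ds-\frac{\hat\Theta(\omega)}N\sum_kc_kw(x_k)e^{-i\omega x_k}\Big|\le\frac{C\ell}\omega\|\mathbf c\|_N. \tag{5.2}
$$

Let $w_0(s):=\max(0,1-|s|)$, so that $\int w_0=1$ and $\|w_0\|_2<1$. For $y=e^{i\kappa s}$, the integral in (5.2) with $w=w_0$ and $\omega=\kappa$ has modulus at least $1/2$. Hence
$$\tfrac12\le CT\big(\hat\Theta(\kappa)+\kappa^{-1}\big). \tag{5.3}$$

Now let $\mathbf c$ belong to $y=1$. The convolution $w_1:=\Theta*w_0$ and its derivative are bounded by $C$ on $I$, and
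$$|\langle\mathbf c,\mathbf w_1\rangle_N|=\Big|\int_I(\mathcal A1)\,w_0\Big|\ge\tfrac12 .$$
Put $d:=c_0/T^2\ge h$ and $w_2:=w_1\min(1,w_0/d)$. Then $\|\mathbf w_1-\mathbf w_2\|_N\le C\sqrt d$. By (5.1), $|\langle\mathbf c,\mathbf w_2\rangle_N|\ge1/4$ if $c_0$ is small. The function $w_2$ vanishes outside $I$ and has Lipschitz constant at most $CT^2$.

Apply (5.2) with $w=w_2$ and $\omega=\Omega:=2\pi/h$. The factor $e^{-i\Omega x_k}$ does not depend on $k$, so the second term has modulus at least $\hat\Theta(\Omega)/4$. The integral has modulus at most $CT^2/\kappa$, as one sees by replacing $\mathcal A1$ with $1$ and integrating by parts. Therefore
$$\hat\Theta(\Omega)\le CT^3/\kappa .$$

Finally, write $\kappa^2=(1-\vartheta)+\vartheta\Omega^2$. Since $\Omega\le\pi\gamma\kappa$ and $\kappa\ge5$, we have $\vartheta\ge\vartheta_0:=1/(11\gamma^2)$. Hölder's inequality gives
$$\hat\Theta(\kappa)\le\hat\Theta(1)^{1-\vartheta}\hat\Theta(\Omega)^\vartheta\le C(T^3/\kappa)^{\vartheta_0}.$$
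Substitution in (5.3) yields $T\ge c\kappa^{1/(11\gamma^2+3)}$. This proves the theorem, because $\gamma\ge2$. ∎

The second theorem holds for every translation-invariant kernel and on arbitrarily fine grids.

**Theorem 5.2.** *Let $\Theta$ be any kernel as in section 3, and let $\kappa\ge5$ and $N-1\ge2\kappa$. For at least one of the solutions $y=s$, $se^{i\kappa s}$, $se^{-i\kappa s}$,*
$$\|y-\mathcal Ay\|_2\ge\frac{c\,\kappa^4}{N^6T}.$$

*Proof.* The conditions $c_1=c_N=0$ are two linear equations for $y$. They are therefore satisfied by some
$$y=s\big(\alpha_0+\alpha_+e^{i\kappa s}+\alpha_-e^{-i\kappa s}\big),\qquad |\alpha_0|^2+|\alpha_+|^2+|\alpha_-|^2=1 .$$
Put $Y:=\mathcal Ay$. By linearity it suffices to bound $\epsilon:=\|y-Y\|_2$ from below.

Fix a smooth even function $\chi\ge0$ with support in $(-1/2,1/2)$ and integral $1$, and let $\chi_h:=h^{-1}\chi(\cdot/h)$. Define
$$\phi:=h^3\big(\chi_h'''+\kappa^2\chi_h'\big),\qquad \psi:=-\phi*\phi .$$
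Then $\hat\psi=|\hat\phi|^2$. Since $\kappa h\le1$, both $\phi$ and $\psi$ are bounded by $C/h$ and supported in $[-h,h]$. Let $\|\cdot\|_\circ$ be the nodal norm with the two end nodes omitted. The Cauchy–Schwarz inequality on the intervals $[x_k-h,x_k+h]\subset I$ gives
$$\|\phi*(Y-y)\|_\circ+\|\psi*(Y-y)\|_\circ\le C\epsilon. \tag{5.4}$$

Direct differentiation shows that $\psi*y=0$ and
$$\phi*y=h^3\kappa^2\Big(\alpha_0-2\hat\chi(\kappa h)\big(\alpha_+e^{i\kappa s}+\alpha_-e^{-i\kappa s}\big)\Big),$$
where $2\hat\chi(\kappa h)\ge2\cos(1/2)>1$. The Gram matrix of $1,e^{i\kappa s},e^{-i\kappa s}$ for $\|\cdot\|_\circ$ has diagonal entries at least $9/11$. Its other entries are geometric sums of modulus at most $1.2/\kappa\le0.24$. Its eigenvalues are thus at least $1/3$, and
$$\|\phi*y\|_\circ\ge h^3\kappa^2/\sqrt3. \tag{5.5}$$

On the other hand, (3.1) and $\|\boldsymbol\Theta\|=1$ give, for every vector $\mathbf z$,
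$$|\langle\phi*Y,\mathbf z\rangle_N|=\Big|\int\hat\phi\,\hat{\mathbf c}\,\overline{\hat{\mathbf z}}\,d\nu\Big|\le\Big(\int|\hat\phi|^2|\hat{\mathbf c}|^2d\nu\Big)^{1/2}\|\mathbf z\|_N .$$
Using $\psi*y=0$, $c_1=c_N=0$, (5.1) and (5.4), we conclude that
$$\|\phi*Y\|_N^2\le\int|\hat\phi|^2|\hat{\mathbf c}|^2d\nu=\langle\psi*(Y-y),\mathbf c\rangle_N\le CT\epsilon .$$
Together with (5.4) and (5.5), this gives $h^3\kappa^2\le C(\epsilon+\sqrt{T\epsilon})$. Since $h^3\kappa^2\le1$, we obtain $\epsilon\ge ch^6\kappa^4/T$. ∎

## 6 Analysis of the Multi-Grade Learning Model

We now show that neither obstruction applies to the multi-grade model. We first estimate how well one grade removes the part of the residual that lies within its bandwidth.

**Lemma 6.1.** *Let $\rho^j\le N$, and let $w\in L^2(\mathbb R)$ have Fourier transform supported in $[-\rho^j,\rho^j]$. The iteration (3.2) with kernel $G_j$ and step $\eta$ satisfies*
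$$\|\tilde{\mathbf d}_T\|_N\le\|\mathbf e-\mathbf M\mathbf w\|_N+C(\eta T)^{-1/2}\|w\|_{L^2(\mathbb R)} .$$

*Proof.* By Lemma 4.2(b) and (3.1),
$$|\langle\mathbf w,\mathbf c\rangle_N|=\frac1{2\pi}\Big|\int\hat w\,\overline{\hat{\mathbf c}}\,d\xi\Big|\le C\|w\|_{L^2(\mathbb R)}\langle\mathbf G_j\mathbf c,\mathbf c\rangle_N^{1/2}.$$
Take $\mathbf c=\mathbf M^*(\mathbf I-\eta\mathbf H)^T\mathbf z$ with $\|\mathbf z\|_N=1$, where the exponent is the $T$-th power. Then
$$\langle\mathbf G_j\mathbf c,\mathbf c\rangle_N\le\|\mathbf H(\mathbf I-\eta\mathbf H)^{2T}\|\le(\eta T)^{-1}.$$
This bounds $(\mathbf I-\eta\mathbf H)^T\mathbf M\mathbf w$ by the second term of the claim. The remaining part $\mathbf e-\mathbf M\mathbf w$ of the data is not increased by the iteration. ∎

**Theorem 6.2.** *For each integer $p\ge1$ and each $\Lambda\ge1$ there are $n,T,m_0,C$, depending only on $p$ and $\Lambda$, with the following property. Let $y\in H^p(I)$, $\|\mathbf f\|_N\le\Lambda$, $N\ge4p+1$ and $m\ge\max(m_0,N^4)$, and put*
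$$L:=\Big\lfloor\frac{\log N}{n\log\rho}\Big\rfloor .$$
*With probability at least $1-1/m$, the multi-grade approximations satisfy*
$$\|y-Y_l\|_2\le C\big(\rho^{-npl}\|y\|_{H^p}+\tau\big),\qquad 0\le l\le L .$$
*In particular, after $TL=O(\log N)$ gradient steps,*
$$\|y-Y_L\|_2\le C\big(N^{-p}\|y\|_{H^p}+\tau\big).$$

*Proof.* We track the residual together with a high-order norm of the approximation. Put
$$r:=4p+1,\qquad \mu:=\rho^{-n},\qquad D_l:=\tau+B_l^{-p}\|y\|_{H^p},\qquad U_l:=B_l^{-r}\|Y_l\|_{H^r}.$$
Whatever values of $n$ and $T$ are chosen below, we take $m_0$ so large that the factor $Cm^{-1/48}$ in Proposition 4.5 is at most $T^{-1/2}$. We work on the event of that proposition. Until $n$ and $T$ are chosen, all constants depend only on $p$ and $\Lambda$.

Stability gives $\|\mathbf y-\mathbf Y_l\|_N\le\Lambda(E_l+\tau)$. Applying (2.3) to $y$ and $Y_l$ separately, we obtain
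$$
\|y-Y_l\|_2\le C\big(E_l+\tau+N^{-p}\|y\|_{H^p}+N^{-r}\|Y_l\|_{H^r}\big). \tag{6.1}
$$

Let $1\le l\le L$. Extend $y-Y_{l-1}$ to $\mathbb R$ by a linear extension operator that is bounded on $H^k$ for $0\le k\le r$. Let $w$ be obtained by restricting the Fourier transform of the extension to $[-B_l,B_l]$. Since $B_l\le N$, (6.1) gives
$$\|w\|_{L^2(\mathbb R)}\le C\big(E_{l-1}+D_l+\mu^rU_{l-1}\big).$$
By (2.4) and Plancherel's theorem, the discarded parts of $y$ and $Y_{l-1}$ have nodal norms at most $CB_l^{-p}\|y\|_{H^p}$ and $CB_l^{-r}\|Y_{l-1}\|_{H^r}$, respectively. Hence
$$\|\mathbf e_{l-1}-\mathbf M\mathbf w\|_N\le C\big(D_l+\mu^rU_{l-1}\big).$$
Moreover, (3.3) and Lemma 4.2(c) give $\|\tilde v_l\|_{H^r}\le CTB_l^rE_{l-1}$.

Combining these estimates with Lemma 6.1 and Proposition 4.5, we find $C_1\ge1$, independent of $n$ and $T$, such that
$$
E_l\le C_1\big(D_l+\mu^rU_{l-1}+T^{-1/2}E_{l-1}\big),\qquad U_l\le\mu^rU_{l-1}+C_1TE_{l-1}. \tag{6.2}
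$$
By (2.4) we may also assume that $E_0\le C_1D_0$, while $U_0=0$.

Choose $n$ so that $\mu\le1/(31C_1^4)$, and then set $T:=\lceil9C_1^2\mu^{-2p}\rceil$. We claim that
$$E_l\le3C_1D_l,\qquad U_l\le\mu^{-3p-1}D_l. \tag{6.3}$$
Suppose that this holds for $l-1$. Since $D_{l-1}\le\mu^{-p}D_l$, we have $\mu^rU_{l-1}\le D_l$ and $T^{-1/2}E_{l-1}\le D_l$. The first inequality in (6.2) then gives $E_l\le3C_1D_l$. The second gives
$$U_l\le D_l+30C_1^4\mu^{-3p}D_l\le\mu^{-3p-1}D_l .$$
This proves (6.3).

By (6.1) and (6.3), $\|y-Y_l\|_2\le CD_l$. The last assertion follows from $B_L\ge\mu N$. ∎

Lemma 2.1(b) now yields a complete error estimate for the oscillatory equation.

**Corollary 6.3.** *Under the assumptions of Lemma 2.1(b) and Theorem 6.2, let $y$ have the form (2.2). With probability at least $1-1/m$,*
$$\|y-Y_l\|_2\le C(\kappa/\rho^{nl})^p\quad(0\le l\le L),\qquad \|y-Y_L\|_2\le C(\kappa/N)^p,$$
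*where $C$, $n$ and $T$ are independent of $\kappa$ and $N$.*

The error thus decays geometrically from grade $\log\kappa/(n\log\rho)$ onward. This threshold is sharp up to an additive constant. Indeed, (6.2) and $E_l\le2\Lambda$ give $\|Y_l\|_{H^r}\le CB_l^r$. For a fixed $w\in C_c^\infty(-1,1)$, integration by parts then gives $|\int Y_lwe^{-i\kappa s}ds|\le C(B_l/\kappa)^r$. Choose a real $w$ with $\|w\|_2=1$ and $\int w>1$. It follows that the error for $y=e^{i\kappa s}$ is at least $1$ as long as $B_l\le c\kappa$.

## 7 Comparison of the Two Learning Models

We conclude the analysis by comparing the trained networks on identical data.

**Theorem 7.1.** *Let $K\equiv\lambda$ with $|\lambda|<1/2$, and let $\kappa$ be sufficiently large. Train the multi-grade model as in Theorem 6.2. Train a single-grade network with any number $n'$ of hidden layers, for any number $T'$ of admissible steps, at any width at least $(2^{n'}NT'\Lambda)^A$. Each assertion below holds with probability at least $1-3/m$, where $m$ is the width of the network concerned.*

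*(a) There is $\gamma=\gamma(\lambda)$ such that the following holds for the trapezoidal rule with $N=\lfloor\gamma\kappa\rfloor+1$. For both solutions $1\pm\kappa^{-1}e^{i\kappa s}$, the multi-grade model attains an $L^2$ error at most $1/(100\kappa)$ in $O(\log\kappa)$ steps. The single-grade error exceeds $1/(4\kappa)$ for one of them unless*
$$T'\ge c\,\kappa^{1/(12\gamma^2)}.$$

*(b) Fix $p\ge9$, and use product integration of order $p$ with $N=\lceil\kappa^2\rceil$. For all three solutions $s$, $se^{i\kappa s}$, $se^{-i\kappa s}$, the multi-grade model attains an $L^2$ error at most $C\kappa^{-p}$ in $O(\log\kappa)$ steps. The single-grade network attains this bound for all three only if*
$$T'\ge c\,\kappa^{p-8}.$$

*Proof.* In both cases Lemma 2.1 gives stability. Since $\|f\|_\infty\le4$, we may enlarge $\Lambda$ so that $\|\mathbf f\|_N\le\Lambda$.

(a) The two solutions have bounded $H^1$ norms. Theorem 6.2 with $p=1$ and Lemma 2.1(a) bound the multi-grade error by $C/N$, with $C$ independent of $\gamma$. Choose $\gamma\ge\max(3,100C)$.

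If both single-grade errors are at most $1/(4\kappa)$, then by Proposition 4.6 both errors of the kernel iteration are at most $1/(2\kappa)$. Theorem 5.1 gives the bound on $T'$.

(b) The multi-grade estimate is Corollary 6.3. By Theorem 5.2 and Proposition 4.6, one of the single-grade errors is at least
$$c\kappa^4N^{-6}/T'-\sqrt2\,(NT')^{-7}\ge c'\kappa^{-8}/T' .$$
Comparing this with $C\kappa^{-p}$ gives the bound on $T'$. ∎

When $n'=O(\log\kappa)$ and $T'$ is polynomial in $\kappa$, both width requirements are polynomial in $\kappa$. The separation therefore holds, in particular, for two networks of the same depth and the same polynomial width.

There is also a separation in arithmetic cost when each model may choose its own grid with $N\ge2\kappa+1$. Fix $\kappa$, and require an error $\epsilon$ for the three solutions in (b). For a wide single-grade network, Theorem 5.2 forces $NT'\ge c\epsilon^{-1/6}$ evaluations of the network. The multi-grade model with $m=N^4$ needs $O(Nm^2\log N)=O(\epsilon^{-9/p}\log(1/\epsilon))$ operations in total, and $p$ is arbitrary.

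## 8 Concluding Remarks

We proved that gradient-trained MGDL solves the oscillatory Fredholm equation to any prescribed order in logarithmically many steps, and that wide single-grade networks cannot do so at any depth. The multi-grade estimate controls the error between the nodes without a weight penalty, which agrees with the implicit regularization reported in [4].

The theorems are asymptotic. The constants $n$ and $T$ supplied by the proof are large, and the width $N^4$ far exceeds the widths used in practice. It remains open whether the same order can be reached with one hidden layer per grade, and whether the separation persists when the hidden weights move substantially.
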